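# The Size of Exact Distilled Datasets for Kernel Ridge Regression with Arbitrary Network Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a few synthetic points that train the same model. For kernel ridge regression (KRR) with $k$ classes, Chen, Huang and Weng proved that $k$ points are necessary and sufficient when the feature map is surjective. For wide nonlinear networks their bound is the feature dimension $p$, and they asked for the true minimum. We treat every piecewise analytic feature map on $\mathbb R^d$, which includes ReLU, sigmoid and attention networks with arbitrary weights. A min–max formula over subspaces of features gives the minimum within a factor $4+o(1)$ whenever $k\gg\log d$. If $k$ is also small compared with a critical rank of the map, the minimum is $(1+o(1))\alpha k$, where $\alpha$ is an invariant that equals $1$ for surjective maps. The logarithm cannot be removed. For analytic maps we obtain sharp constants and compute $\alpha$ in polynomially many arithmetic operations. For random Fourier features we show that the minimum is exactly $\max\{k,\lceil kp/(k+d)\rceil\}$, for all $d$ and all $k\le p$.

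## 1 Introduction

Dataset distillation [18] seeks a small synthetic dataset on which training gives the same result as training on a large real one. Many methods freeze a feature map $\phi:\mathbb R^d\to\mathbb R^p$ and fit the last layer by ridge regression [14, 15]. We ask how many synthetic points are needed to reproduce that layer exactly.

Izzo and Zou [10] use $d$ points for linear ridge regression, for all regularizations at once. Maalouf et al. [12] use $p$ points for random Fourier features (RFF). The main theorem of Chen, Huang and Weng [6, Theorems 4.1 and 5.1] lowers the count to one point per class when $\phi$ is surjective. A network with $p>d$ is never surjective. For such networks, [6] gives the upper bound $p$ and leaves the minimum open.

Counting parameters suggests the answer $kp/(k+d)$. This can be far too small, because many features may depend on only a few directions of the input. We show that this is essentially the only obstruction: the count becomes correct once it is applied to the worst subspace of features.

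**Table 1:** Points needed to recover every model exactly, for $k\le p$. The quantities $\alpha$ and $\rho_k$ are defined in Sec. 3.2, and $\eta\to1$ when $k/\log d\to\infty$.

| Feature map | Earlier bound | Our lower bound | Our upper bound |
|---|---|---|---|
| Piecewise analytic, any weights | $p$; $k$ if surjective [6] | $\rho_k$ | $\eta\min\{\alpha k,4\rho_k\}$ |
| Analytic, any weights | $p$; $k$ if surjective [6] | $\rho_k$ | $\eta\min\{\alpha k,2\rho_k+k\}$ |
| RFF | $p$ [12]; $k$ if $p\le d$ [6] | $\max\{k,\lceil\frac{kp}{k+d}\rceil\}$ | equal to the lower bound |

Our contributions are the following.

- In Sec. 4.1, we bound the minimum size from both sides for every piecewise analytic map. No assumption is made on depth, width or genericity, so pretrained networks are covered.
- In Sec. 4.2, we construct the distilled data by sampling and linear algebra.
- In Sec. 5.1, we find the best constants for analytic maps. In Sec. 5.2, we solve the RFF case exactly. There, one point per class suffices if and only if $p\le d+k$.
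- In Sec. 6, we evaluate the bounds for polynomial kernels and for shallow networks with given weights.

## 2 Related works

**Theory of dataset distillation.** The closest results are [6, 10, 12], described above. Kinoshita et al. [11] analyze gradient-based distillation for tasks with low-dimensional structure. Peng et al. [15] distill for ridge probes on pretrained features, a setting to which our bounds apply.

**Ranks and memory capacity.** Exact distillation is a simultaneous rank problem in the sense of [4]. Blekherman and Teitler [2] bound the maximal real rank by twice the least typical rank, which leaves the latter to be determined. Taveira Blomenhofer and Casarotti [17] bound the generic rank by the parameter count plus the dimension of the variety, assuming an irreducible group action. Exchanging weights and inputs in the memorization theorems of [3, 13] gives $O(p/d)$ points for one hidden layer, one class and generic weights. Our main theorem needs neither symmetry nor genericity.

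**Borrowed ideas.** Realizing derivatives by nearby points appears in [3, 13]. A representation of zero with surjective derivative bounds every rank; Buczyński and Michałek [5] call this a regular cancellation. We split the classes into blocks as in Abo et al. [1]. Extremal subspaces of a submodular function are classical [8, 9]. Enlarging a tensor factor so that a subspace obstruction becomes the only one is in the spirit of matrix blow-ups [7]. Dense windings of a torus are a known source of expressivity for periodic activations [19]. The new steps are the recursion over classes in Lemma A.1, the resulting formula, and the exact count of Theorem 5.3.

## 3 Preliminaries

### 3.1 Exact Distillation for KRR

Let $\phi:\Omega\to\mathbb R^p$ with $\Omega\subseteq\mathbb R^d$. The rows of a ridge solution lie in the span of $\phi(\Omega)$, so we assume that this span is $\mathbb R^p$.

Take points $X_S=[x_1,\dots,x_m]$ and real labels $Y_S\in\mathbb R^{k\times m}$, and write $\Phi=\phi(X_S)$. KRR returns $W_S=Y_S(\Phi^\top\Phi+\lambda_SI)^{-1}\Phi^\top$ if $\lambda_S>0$, and $W_S=Y_S\Phi^+$ if $\lambda_S=0$. We call $W\in\mathbb R^{k\times p}$ *$m$-distillable* if $W_S=W$ for some $(X_S,Y_S)$. For every $\lambda_S\ge0$, this is equivalent to
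$$W=\sum_{j=1}^m c_j\phi(x_j)^\top\quad\text{for some }x_j\in\Omega\text{ and }C=[c_1,\dots,c_m]\in\mathbb R^{k\times m}.\tag{1}$$
Indeed, $W_S$ always has this form. Conversely, given (1), the labels $Y_S=W\Phi+\lambda_SC$ yield $W_S=W$.

Let $M_k$ be the least $m$ for which every $W$ is $m$-distillable. Then $\min\{k,p\}\le M_k\le p$. In particular every $W$ is the ridge solution of some dataset, so $M_k$ is the worst case over original datasets with real labels.

### 3.2 Feature Maps and Their Density

We call $\phi$ *piecewise analytic* if $\Omega=P_1\cup\dots\cup P_N$, each $P_i$ has nonempty interior, and $\phi$ agrees on $P_i$ with a real analytic map $\phi_i$ defined on a connected open set $U_i\supseteq P_i$. We call it *analytic* if $N=1$ and $\Omega=U_1$.

Every network built from everywhere analytic layers, ReLU, LeakyReLU and max-pooling is piecewise analytic. Each activation pattern defines an analytic map on $\mathbb R^d$. The finitely many closed sets on which $\phi$ equals these maps cover $\mathbb R^d$, and they still do after the nowhere dense ones are discarded.

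Let $J_i(x)=[\phi_i,\partial_1\phi_i,\dots,\partial_d\phi_i](x)\in\mathbb R^{p\times(d+1)}$. At interior points of pieces we simply write $J(x)$. For a subspace $V\subseteq\mathbb R^p$ of row vectors and a probability vector $w\in\mathbb R^N$, put
$$r_i(V)=\max_{x\in U_i}\dim\big(VJ_i(x)\big),\qquad r_w=\sum_iw_ir_i .$$
Thus $r_i(V)$ counts the degrees of freedom that one weighted point of piece $i$ has on the features in $V$. For analytic maps we write $r=r_1$. We use three elementary facts.

- We have $r_w(V)\le\min\{\dim V,d+1\}$.
- The maximum defining $r_i(V)$ is attained at almost every $x$. Evaluating at a common such point gives submodularity: $r_i(V+V')+r_i(V\cap V')\le r_i(V)+r_i(V')$.
- Let $\mu_w$ choose piece $i$ with probability $w_i$ and then draw $x$ from any density on its interior. Then $\mathbb E_{x\sim\mu_w}\dim(VJ(x))=r_w(V)$.

Define the *density* $\alpha$ and the *subspace count* $\rho_k$ by
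$$\alpha=\min_w\max_{V\ne0}\frac{\dim V}{r_w(V)},\qquad \rho_k=\min_w\max_{V\ne0}\frac{k\dim V}{k-1+r_w(V)}.$$
A zero denominator gives $+\infty$. Both quantities are finite, as uniform $w$ shows. Both are attained, because $(\dim V,r_1(V),\dots,r_N(V))$ takes finitely many values.

Apply the minimax theorem to the finite game with payoff $\dim V-\alpha r_i(V)$. It gives a random nonzero subspace with $\mathbb E\dim V\ge\alpha\,\mathbb E\,r_i(V)$ for all $i$. The *critical rank* $r_*$ is the largest value of $\mathbb E\dim V/\alpha$ among such random subspaces. For analytic maps, $\alpha=\max_V\dim V/r(V)$, and $r_*$ is the largest $r(V)$ among the maximizers.

Throughout,
$$L=\ln(d+2),\qquad \eta=\big(1+2(L/k)^{1/3}\big)^3 .$$
Note that $\eta k\le4k+32L$.

## 4 Dataset Distillation for Piecewise Analytic Feature Maps

We first bound $M_k$ and then turn the proof into an algorithm.

### 4.1 The Number of Points per Class

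**Theorem 4.1.** *For every piecewise analytic $\phi$ and every $k\ge1$,*
$$\frac{r_*}{r_*+k-1}\,\alpha k\ \le\ \rho_k\ \le\ M_k\ \le\ \eta\,\min\{\alpha k,\ 4\rho_k\}.$$
*If $m<\rho_k$, the $m$-distillable matrices form a null set. In particular, uniformly in $\phi$ and $p$:*

1. *if $k/L\to\infty$, then $\rho_k\le M_k\le(4+o(1))\rho_k$;*
2. *if also $k/r_*\to0$, then $M_k=(1+o(1))\alpha k$.*

*Proof sketch.* Appendix A has the full proof. The lower bound is a parameter count on each subspace. For the upper bound, we place clusters of $t+1$ nearby points, each serving $t$ random combinations of the classes. We track the dimension of the space of matrices orthogonal to everything the clusters generate. In expectation, one more cluster does at least as well as deleting $t$ classes with probability $1/\alpha$. Hence about $\alpha k/t$ clusters suffice. □

**Discussion.** In the range of part 2, $\alpha$ is asymptotically the optimal number of points per class. If $\phi$ is surjective, Sard's theorem gives a piece with $r_i(\mathbb R^p)=p$, so $\alpha=1$, in agreement with [6]. For an analytic map, restriction to a ball does not change $r$. The distilled points can therefore be placed in any prescribed ball, such as a neighborhood of a real image.

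### 4.2 Computing the Distilled Data

We count arithmetic operations on real numbers, random draws, and evaluations of $J$.

**Proposition 4.2.** *Suppose $\dim V\le\beta r_w(V)$ for all $V$, and run Algorithm 1 with $\mu_w$ and step size $\delta$.*

1. *The expected number of output points is at most $\eta\beta k$, and the expected cost is polynomial in $k,p,d,\beta$.*
2. *The output satisfies $W_S=W+O(\delta)$ as $\delta\to0$. If $\phi$ is piecewise affine, then $W_S=W$ for all sufficiently small $\delta$.*
3. *If $\phi$ is analytic, every sampling density allows $\beta=\alpha$. Moreover, $\alpha$ can be computed with probability one at cost polynomial in $p,d$.*

## 5 Dataset Distillation for Analytic Feature Maps

With a single piece, $r$ takes integer values. This leads to sharp constants, also when $k$ is comparable to $r_*$ or larger.

### 5.1 Sharp Constants

**Theorem 5.1.** *Let $\phi$ be analytic.*

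1. *$M_k\le\rho_k+\eta k\lceil\rho_k/k\rceil\le\eta(2\rho_k+k)$.*
2. *If $k\ge L$, the $m$-distillable matrices contain a nonempty open set for some*
$$m\le\big(1+O((L/k)^{1/3})\big)\,k\lceil\rho_k/k\rceil,$$
*where the implied constant is absolute.*

So when $L\ll k\ll\rho_k$, the size at which a set of models of positive measure first becomes distillable is $(1+o(1))\rho_k$. The logarithm, the factor two and the rounding are all needed.

**Proposition 5.2.** *There are polynomial feature maps with the following properties.*

1. *For each even $n$: $d\le4^n$ and $\alpha<2$, but $M_k\ge n$ for all $k$.*
2. *For all $k,n$: $d=k+1$ and $M_k=nk\ge(2-1/k)\rho_k$.*
3. *For all $k$: $d=2k+2$ and $\rho_k=4k/3$, but almost every $W$ needs at least $2k$ points.*

### 5.2 Fourier Features

The next theorem shows that the lower bounds can be attained exactly.

**Theorem 5.3.** *Let $\phi(x)=\Psi(\cos(Ax+b))$ on $\mathbb R^d$, with $A\in\mathbb R^{p\times d}$ and $b\in\mathbb R^p$. Assume that:*

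- *the rows of $A$ are linearly independent over $\mathbb Q$, and any $\min\{d,p\}$ of them are linearly independent over $\mathbb R$;*
- *$\Psi:\mathbb R^p\to\mathbb R^p$ is analytic, $\Psi(0)=0$, and $D\Psi(0)$ is invertible.*

*Then for all $1\le k\le p$,*
$$M_k=\max\Big\{k,\Big\lceil\frac{kp}{k+d}\Big\rceil\Big\},$$
*and almost every $W$ needs this many points.*

**Example 5.1 (RFF).** Take $\Psi(z)=\sqrt{2/p}\,z$, with frequencies drawn independently from a density [16]. The assumptions hold almost surely. For $k=10$, $d=3072$ and $p=10^4$, the minimum is $33$ points, whereas [6, 12] use $10^4$.

**Example 5.2 (Deep sine networks).** The theorem covers $\phi(x)=\sin(A_\ell\cdots\sin(A_2\sin(Ax)))$ for any depth and any invertible $A_2,\dots,A_\ell\in\mathbb R^{p\times p}$.

## 6 Applications

### 6.1 Kernels with Symmetry

**Proposition 6.1.** *Let $\phi$ be analytic on $\mathbb R^d$. Suppose a group acts linearly on $\mathbb R^d$ and on $\mathbb R^p$, irreducibly on the latter, with $\phi(gx)=g\phi(x)$. Then $r_*=r(\mathbb R^p)$, $\alpha=p/r_*$, and $\rho_k=kp/(k-1+r_*)$.*

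For the kernel $\langle x,x'\rangle^n$ we have $p=\binom{d+n-1}{n}$ and $r_*=d$. Hence $M_k=(1+o(1))kp/d$ when $\log d\ll k\ll d$, uniformly in the degree.

### 6.2 Networks with Given Weights

Let $\phi(x)=\sigma(Ax+b)$, where $A$ has nonzero rows $a_i$. Assume that the hyperplanes $a_ix+b_i=0$ passing through any one point have linearly independent normals. For every such $A$, this holds for almost all $b$. For nonempty $S\subseteq[p]$, let $A_S$ consist of the rows in $S$, and put $\gamma=\max_S|S|/\operatorname{rank}A_S$.

**Proposition 6.2.** *For $\sigma=\tanh$,*
$$\max_S\frac{k|S|}{k+\operatorname{rank}A_S}\le M_k\le\eta\gamma k .$$
*For ReLU, and for LeakyReLU with slope different from $1$, the same holds with upper bound $2\eta\gamma k$.*

For example, suppose half of the weight vectors lie in a subspace of dimension $d_0$. Then $kp/(2(k+d_0))$ points are needed, however large the rank of $A$ is.

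## 7 Conclusion and Future Works

For $k\ge L$, a parameter count over subspaces determines the size of exact distilled datasets up to an absolute constant, for every piecewise analytic feature map. It is asymptotically exact when $\log d\ll k\ll r_*$, and for Fourier features we have an exact formula.

The results have limits. Our labels are real vectors produced by the construction, whereas [6] can prescribe them in the surjective case. We do not bound the conditioning of the distilled problem, or the norms of the points in Theorem 5.3. For maps with many pieces, we do not show how to find the best $w$ efficiently. These questions remain open, as does an exact formula for a general given network.

# Appendices

**Algorithm 1: Distillation by random clusters**

*Input:* $\phi$, $W$, $\lambda_S$, a sampling distribution $\mu_w$, a step size $\delta$.

1. Set $t=\lceil(k/(2L))^{1/3}\rceil$. For $i\le kp$, independently draw $x_i\sim\mu_w$ and a standard Gaussian matrix $G_i\in\mathbb R^{t\times k}$.
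2. Let $\mathcal N_s=\{H\in\mathbb R^{k\times p}:G_iHJ(x_i)=0\text{ for }i\le s\}$. Choose $0\le s\le kp$ minimizing $(t+1)s+\dim\mathcal N_s$.
3. Set $\mathcal N=\mathcal N_s$ and $Z=\emptyset$. While $\mathcal N\ne0$, draw $z\sim\mu_w$. If the equation $H\phi(z)=0$ shrinks $\mathcal N$, impose it and add $z$ to $Z$.
4. With $\Gamma$ as in (5) below, solve the linear system $D\Gamma(0)u=W$.

*Output:* the points of the representation $\Gamma(\delta u)/\delta=C\Phi^\top$, with labels $C(\Phi^\top\Phi+\lambda_SI)$.

For a space $E$ of row vectors, $E^k$ denotes the matrices with $k$ rows, all lying in $E$. Orthogonality of matrices refers to the Frobenius inner product.

## A Proofs for Piecewise Analytic Feature Maps

### A.1 Random Clusters

**Lemma A.1.** *Let $E\neq0$ be a subspace with $\dim V\le\beta r_w(V)$ for all $V\subseteq E$. Fix an integer $t\ge1$. Draw $x_i\sim\mu_w$ and standard Gaussian $G_i\in\mathbb R^{t\times k}$, all independently, and set*
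$$\mathcal N(k,s)=\{H\in E^k:G_iHJ(x_i)=0\text{ for }i\le s\},\qquad a(k,s)=\mathbb E\dim\mathcal N(k,s).$$
*Then for some $s$,*
$$s+a(k,s)/t\le\beta\big(\sqrt{k/t}+\sqrt{2L}\big)^2 .$$

*Proof.* Since $r_w(E)\le\dim E$, we have $\theta:=1/\beta\le1$.

*Step 1: several rows.* We claim that every subspace $\mathcal B\subseteq E^t$ satisfies
$$\mathbb E_{x\sim\mu_w}\dim(\mathcal BJ(x))\ge\theta\dim\mathcal B.\tag{2}$$
Let $V_l$ be the space of $l$-th rows of those elements of $\mathcal B$ whose first $l-1$ rows vanish. Then $\dim\mathcal B=\sum_l\dim V_l$. The corresponding space for $\mathcal BJ(x)$ contains $V_lJ(x)$. Hence $\dim(\mathcal BJ(x))\ge\sum_l\dim(V_lJ(x))$, and taking expectations gives (2).

*Step 2: a recursion over classes.* Put $a(k,s)=0$ for $k\le0$. Let $k\ge1$, and write $\mathcal N=\mathcal N(k,s)$, $G=G_{s+1}$ and $x=x_{s+1}$. The next equation lowers the dimension by $\dim(\mathcal BJ(x))$, where $\mathcal B=G\mathcal N$ is independent of $x$. Also
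$$\dim\mathcal B=\dim\mathcal N-\dim\mathcal N',\qquad \mathcal N'=\{H\in\mathcal N:GH=0\}.$$

If $k\le t$, then $\mathcal N'=0$ almost surely. Otherwise, condition on $G$ and let the columns of $Q\in\mathbb R^{k\times(k-t)}$ be an orthonormal basis of $\ker G$. Then
$$\mathcal N'=\{QH':H'\in E^{k-t},\ (G_iQ)H'J(x_i)=0\text{ for }i\le s\},$$
and the $G_iQ$ are independent standard Gaussian matrices. In both cases $\mathbb E\dim\mathcal N'=a(k-t,s)$. By (2),
$$a(k,s+1)\le(1-\theta)\,a(k,s)+\theta\,a(k-t,s).\tag{3}$$

*Step 3: solving the recursion.* Fix $\xi>0$. For all integers $k$ and all $s\ge0$,
$$a(k,s)\le\frac{t\dim E}{e\xi}\,e^{\xi k/t}\,(1-\theta+\theta e^{-\xi})^s .$$
This is trivial for $k\le0$. For $s=0$ it follows from $a(k,0)=k\dim E$ and $y\le e^{y-1}$. The inductive step is (3).

Now put $K=k/t$, $\xi=\sqrt{L/K}$ and $s=\lceil\beta(\sqrt K+\sqrt L)^2\rceil$. Since $1-e^{-\xi}\ge\xi/(1+\xi)$,
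$$\theta s(1-e^{-\xi})\ge\sqrt{KL}+L=\xi K+L.$$
Moreover, $\dim E\le\beta(d+1)\le\beta e^L$. Hence $a(k,s)/t\le\beta/(e\xi)$. Using $\beta,L\ge1$,
$$s+a(k,s)/t\le\beta\big(K+(2+1/e)\sqrt{KL}+2L\big)\le\beta(\sqrt K+\sqrt{2L})^2.\qquad\square$$

We use the lemma with two values of $t$.

**Large clusters.** Put $y=(k/(2L))^{1/3}$ and $t=\lceil y\rceil$. Then $k/t\le2Ly^2$ and $t+1\le y+2$. By the AM–GM inequality and $\frac43 2^{1/3}<2$,
$$(t+1)s+a(k,s)\le2L\beta(y+2)(y+1)^2\le2L\beta\big(y+\tfrac43\big)^3\le\eta\beta k.\tag{4}$$

**Single points.** The case $t=1$ gives the following.

**Corollary A.2.** *Under the hypothesis of Lemma A.1, there are at most $\beta(\sqrt k+\sqrt{2L})^2$ pairs $(c_j,x_j)$ such that $H=0$ is the only $H\in E^k$ with $c_j^\top HJ(x_j)=0$ for all $j$.*

*Proof.* Take an outcome with $\dim\mathcal N(k,s)\le a(k,s)$. If $H\ne0$, then by analyticity $H\phi(x)\ne0$ at some interior point of a piece. So each remaining dimension can be removed by one more pair. □

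### A.2 From Derivatives to Exact Recovery

**Lemma A.3.** *Let $x_1,\dots,x_s$ be interior points of pieces, let $G_i\in\mathbb R^{t\times k}$, and let $Z\subseteq\Omega$ be finite. Suppose that $H=0$ is the only $k\times p$ matrix with $G_iHJ(x_i)=0$ for all $i$ and $H\phi(z)=0$ for all $z\in Z$. Then $M_k\le(t+1)s+|Z|$.*

*Proof.* Let $g_{il}^\top$ be the rows of $G_i$. For $c_i,c'_z\in\mathbb R^k$ and small $v_{il}\in\mathbb R^d$, define
$$\Gamma(c,c',v)=\sum_ic_i\phi(x_i)^\top+\sum_{z\in Z}c'_z\phi(z)^\top+\sum_{i,l}g_{il}\big(\phi(x_i+v_{il})-\phi(x_i)\big)^\top.\tag{5}$$
Every value of $\Gamma$ has the form (1) with $(t+1)s+|Z|$ points, and $\Gamma(0)=0$.

If $H$ is orthogonal to the range of $D\Gamma(0)$, then $H\phi(x_i)=0$, $H\phi(z)=0$ and $G_iH\,D\phi(x_i)=0$. The hypothesis gives $H=0$. So $D\Gamma(0)$ is onto, and the image of $\Gamma$ contains a neighborhood of $0$. Since (1) is preserved by scaling, every $W$ has such a representation. □

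**Corollary A.4.** *Let $Z_0\subseteq\Omega$ be finite, and let $E=\{v:v\phi(z)=0\text{ for }z\in Z_0\}$. If $\beta>0$ and $\dim V\le\beta r_w(V)$ for all $V\subseteq E$, then $M_k\le|Z_0|+\eta\beta k$.*

*Proof.* If $E=0$, apply Lemma A.3 with $s=0$. Otherwise, (4) gives an outcome with $(t+1)s+\dim\mathcal N(k,s)\le\eta\beta k$. Add at most $\dim\mathcal N(k,s)$ points to $Z_0$, each removing at least one remaining dimension, and apply Lemma A.3. □

### A.3 Proof of Theorem 4.1

**Lower bounds.** Suppose the $m$-distillable matrices are not a null set. They are covered by the images of the finitely many analytic maps
$$(C,X)\mapsto\sum_jc_j\phi_{i_j}(x_j)^\top,\qquad x_j\in U_{i_j}.$$
By Sard's theorem, one of these has a surjective derivative at some point. This is an open condition, so we may assume that all $c_j\ne0$. Surjectivity means that only $H=0$ solves
$$H\phi_{i_j}(x_j)=0,\qquad c_j^\top HJ_{i_j}(x_j)=0\qquad(j\le m).\tag{6}$$

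Restrict these equations to $V^k$. For each $j$, the second equation has rank at most $r_{i_j}(V)$. It includes $c_j^\top H\phi_{i_j}(x_j)=0$, so the first adds at most $k-1$ to the rank. Let $w$ be the empirical distribution of the $i_j$. Then $k\dim V\le m(k-1+r_w(V))$ for every $V$, so $m\ge\rho_k$.

Next let $w$ attain $\rho_k$, so that
$$k\dim V\le\rho_k\big(k-1+r_w(V)\big)\quad\text{for all }V.\tag{7}$$
The random subspace defining $r_*$ has $\mathbb E\dim V=\alpha r_*$ and $\mathbb E\,r_w(V)\le r_*$. Averaging (7) gives $k\alpha r_*\le\rho_k(k-1+r_*)$.

**Upper bounds.** Corollary A.4 with $Z_0=\emptyset$ and $w$ attaining $\alpha$ gives $M_k\le\eta\alpha k$.

For the other bound, take $w$ as in (7) and $\beta=2\rho_k/k$. Let $V_0$ maximize $f(V)=\dim V-\beta r_w(V)$ over all subspaces. Since $f(V_0)\ge f(0)=0$, (7) gives
$$\dim V_0\le\rho_k+\tfrac12\beta r_w(V_0)\le\rho_k+\tfrac12\dim V_0 .$$
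Thus $\dim V_0\le2\rho_k$.

Choose a set $Z_0$ of $\dim V_0$ points such that the space $E$ of Corollary A.4 meets $V_0$ only in $0$. For $V\subseteq E$, subadditivity of $r_w$ gives
$$f(V_0)\ge f(V_0+V)\ge f(V_0)+f(V).$$
So $f(V)\le0$, and Corollary A.4 yields $M_k\le2\rho_k+2\eta\rho_k\le4\eta\rho_k$. □

### A.4 Proof of Proposition 4.2

1. The output has at most $(t+1)s+\dim\mathcal N_s$ points. No $s>kp$ can improve on $s=0$, so (4) bounds the expected size. In step 3, let $v$ be a nonzero row of some $H\in\mathcal N$. A draw has $v\phi(z)\ne0$ with probability $r_w(\mathbb Rv)\ge1/\beta$. So step 3 takes at most $\beta kp$ draws in expectation. Everything else is linear algebra of polynomial size.

2. By Sec. 3.1, $W_S=\Gamma(\delta u)/\delta=W+O(\delta)$. If $\phi$ is piecewise affine, then $\Gamma$ is linear near $0$ and the error vanishes.

3. With one piece, $r_w=r$ for every density. To compute $\alpha$, fix an integer $K$. Draw pairs $(c_j,x_j)\in\mathbb R^K\times\Omega$ from a density until the equations $c_j^\top HJ(x_j)=0$ force $H=0$, and let $m_K$ be the number of draws.

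   Restricting to $V^K$ gives $m_K\ge\alpha K$. By analyticity, if one tuple of pairs forces $H=0$, then almost every tuple of that length does. So Corollary A.2 gives, almost surely,
   $$\alpha\le m_K/K\le\alpha\big(1+\sqrt{2L/K}\big)^2 .$$
   Since $\alpha\le p$, the error is less than $1/(2(d+1)^2)$ when $K>72Lp^2(d+1)^4$. The number $\alpha$ is a fraction with denominator at most $d+1$, and distinct such fractions differ by at least $(d+1)^{-2}$. Hence $\alpha$ is the one nearest to $m_K/K$. □

## B Proofs for Analytic Feature Maps

### B.1 Proof of Theorem 5.1

**Part 1.** Put $\beta=\lceil\rho_k/k\rceil$ and $f(V)=\dim V-\beta r(V)$. For a subspace $E$, let $h(E)=\max_{V\subseteq E}f(V)$. This is a nonnegative integer, and $h(\mathbb R^p)\le\rho_k$ by (7).

Suppose $h(E)>0$. Since $f$ is supermodular, its maximizers inside $E$ are closed under intersection. So there is a smallest maximizer $V_0$, and $V_0\ne0$. Choose $z$ with $V_0\phi(z)\ne0$. The space $E'=\{v\in E:v\phi(z)=0\}$ contains no maximizer, so $h(E')\le h(E)-1$.

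Repeating this step gives a set $Z_0$ of at most $\rho_k$ points whose space $E$ has $h(E)=0$. Corollary A.4 proves part 1.

**Part 2.** Keep $\beta$, $Z_0$ and $E$, and note that $|Z_0|\le\beta k$. Set
$$q=\lceil(k/L)^{1/3}\rceil+1,\qquad\kappa=\lceil k/q\rceil,\qquad n=\Big\lceil\beta\max\Big\{(\sqrt\kappa+\sqrt{2L})^2,\ \frac k{q-1}\Big\}\Big\rceil,\qquad m=qn.$$
Deleting rows is an open map, so it suffices to treat $q\kappa\ge k$ classes. Split the classes into $q$ blocks of size $\kappa$, and the points into $q$ groups of size $n$. For $j$ in group $l$, require $c_j$ to be supported on block $l$, and call its restriction $\bar c_j$.

By (6), block $l$ of a matrix orthogonal to the range of the derivative satisfies
$$H_l\phi(x_j)=0\ \text{ for }j\text{ outside group }l,\qquad \bar c_j^\top H_lJ(x_j)=0\ \text{ for }j\text{ in group }l.\tag{8}$$

For each fixed $l$, some choice of parameters makes (8) force $H_l=0$. Place $Z_0$ among the $(q-1)n$ points outside group $l$, which forces $H_l\in E^\kappa$. If $E\neq0$, place the pairs of Corollary A.2 inside group $l$.

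The parameter space is connected and the coefficients of (8) are analytic. So (8) forces $H_l=0$ for almost all parameters, and one choice works for every $l$ at once. There the derivative is onto, and the image contains an open set. Finally,
$$m\le q+\beta\max\Big\{\big(\sqrt{k+q}+\sqrt{2Lq}\big)^2,\ k+\frac k{q-1}\Big\}=\beta k\big(1+O((L/k)^{1/3})\big).\qquad\square$$

### B.2 Proof of Proposition 5.2

We use Proposition 6.1, which is proved independently in Appendix C.

**Part 1.** Let $\phi(\ell,g)=\ell g$, where $\ell$ is a linear form and $g$ is a form of degree $n-1$, both in $n$ real variables. Then $d=n+\binom{2n-2}{n-1}\le4^n$ and $p=\binom{2n-1}{n}$. Varying $g$ shows that $r(\mathbb R^p)\ge\binom{2n-2}{n-1}>p/2$. The group $GL_n$ acts irreducibly on forms of degree $n$, so $\alpha<2$.

A sum of fewer than $n$ products $\ell_jg_j$ vanishes at a nonzero real point. The form $(y_1^2+\dots+y_n^2)^{n/2}$ does not. Taking it as a row of $W$ gives $M_k\ge n$.

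**Part 2.** Let $\phi(z,y)=(y,zy,\dots,z^{n-1}y)$ with $z\in\mathbb R$ and $y\in\mathbb R^k$, so $p=nk$. Suppose (1) holds for $W=[0,\dots,0,I_k]$, and put $T_i=\sum_jz_j^ic_jy_j^\top$. Then $T_i=0$ for $i<n-1$, and $T_{n-1}=I_k$. The block matrix $(T_{i+l})_{0\le i,l<n}$ is therefore invertible. It is a sum of $m$ matrices of rank at most one, so $m\ge nk$. Thus $M_k=nk$.

Now view a subspace $V$ as a space of $k$-tuples of polynomials in $z$ of degree less than $n$. Let $s\le k$ be the dimension of its span over $\mathbb R(z)$. Differentiating in $y$ gives $r(V)\ge s$. Projection onto some $s$ coordinates is injective on that span, so $\dim V\le ns$. Hence
$$\rho_k\le\max_{1\le s\le k}\frac{kns}{k-1+s}=\frac{nk^2}{2k-1}.$$

**Part 3.** Let $\phi(u,v)=u\otimes v$ with $u\in\mathbb R^2$ and $v\in\mathbb R^{2k}$. Then $p=4k$ and $r(\mathbb R^p)=2k+1$. The action of $GL_2\times GL_{2k}$ gives $\rho_k=4k/3$. Reshaped as a $2k\times2k$ matrix, (1) reads $\sum_j(c_j\otimes u_j)v_j^\top$. Almost every matrix of this size has rank $2k$. □

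### B.3 Proof of Theorem 5.3

Almost every $W$ has rank $k$ and so needs $k$ points. Taking $V=\mathbb R^p$ gives $\rho_k\ge kp/(k+d)$. The lower bound follows from Theorem 4.1.

For the upper bound, let $m$ be the stated value. Then $k\le m\le p$ and $k(p-m)\le md$. An invertible linear change of features lets us assume $D\Psi(0)=I$. Condition (1) says that the row space of $W$ lies in the span of the features. By enlarging that row space, we may assume $\operatorname{rank}W=k$.

*Step 1: target features.* Choose $C\in\mathbb R^{k\times m}$ with any $k$ columns linearly independent. Append rows to make $C$ an invertible matrix $\tilde C$, and to make $W$ an $m\times p$ matrix $\tilde W$ of rank $m$. Then $B=\tilde C^{-1}\tilde W$ has rank $m$, and $CB=W$. Write $B_j^\top$ for its rows.

*Step 2: a surjective linear map.* For $s_1,\dots,s_m\in\mathbb R^p$, define
$$\Lambda_s(\dot C,v_1,\dots,v_m)=\dot CB+\sum_jc_j\big(\operatorname{diag}(s_j)Av_j\big)^\top .$$
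Choose a set $I$ of $p-m$ coordinates whose unit vectors complete the rows of $B$ to a basis. Go through $I$, giving each coordinate to the next $k$ indices $j$ in cyclic order modulo $m$. Each coordinate goes to $k$ distinct indices. Each index $j$ receives a set $S_j$ of at most $\lceil k(p-m)/m\rceil\le d$ coordinates.

Let $s_j$ be the indicator of $S_j$. The rows of $A_{S_j}$ are independent, so the range of $\Lambda_s$ contains $c_je_i^\top$ for all $i\in S_j$. It therefore contains $\mathbb R^ke_i^\top$ for every $i\in I$. It also contains every $\dot CB$, so $\Lambda_s$ is onto.

*Step 3: choosing signs.* By Step 2, some $kp\times kp$ minor of $\Lambda_s$ is a nonzero polynomial in the entries $s_{ji}$. Each $s_{ji}$ multiplies a linear map of rank at most one, so this polynomial has degree at most one in each variable. Such a polynomial cannot vanish on all of $\{\pm1\}^{m\times p}$. Fix signs $s$ for which $\Lambda_s$ is onto.

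*Step 4: choosing phases.* For small $\varepsilon>0$, let $z_j=\Psi^{-1}(\varepsilon B_j)$, using the local inverse at $0$. Choose $\vartheta_j\in\mathbb R^p$ with
$$\cos\vartheta_{ji}=z_{ji},\qquad-\sin\vartheta_{ji}=s_{ji}\sqrt{1-z_{ji}^2}.$$
Define
$$F(\vartheta';C',v)=\sum_jc'_j\,\Psi\big(\cos(\vartheta'_j+Av_j)\big)^\top .$$
Then $F(\vartheta;C,0)=\varepsilon W$. The derivative in $(C',v)$ at this point is
$$(\dot C,v)\mapsto\varepsilon\dot CB+\sum_jc_j\big(D\Psi(z_j)\operatorname{diag}(-\sin\vartheta_j)Av_j\big)^\top .$$
After rescaling $\dot C$, it converges to $\Lambda_s$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that it is onto. By the implicit function theorem, the equation $F(\vartheta';C',v)=\varepsilon W$ has a solution $(C',v)$ for every $\vartheta'$ near $\vartheta$.

*Step 5: realizing the phases.* Kronecker's theorem states that $\{Ax+b\bmod2\pi:x\in\mathbb R^d\}$ is dense in the torus $(\mathbb R/2\pi\mathbb Z)^p$ when the rows of $A$ are independent over $\mathbb Q$. So we can take $\vartheta'_j\equiv Ax_j+b$ for suitable $x_j$. The solution from Step 4 then gives
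$$W=\sum_{j=1}^m\frac{c'_j}{\varepsilon}\,\phi(x_j+v_j)^\top.\qquad\square$$

## C Proofs for the Applications

### C.1 Proof of Proposition 6.1

The function $f(V)=\dim V-\alpha r(V)$ is supermodular and nonpositive, so its zeros are closed under sums. The largest zero is a nonzero subspace. Equivariance gives $r(Vg)=r(V)$, so this subspace is invariant, and by irreducibility it is $\mathbb R^p$. This gives $\alpha$ and $r_*$.

For any $V\neq0$,
$$\frac{k\dim V}{k-1+r(V)}\le\frac{k\alpha\,r(V)}{k-1+r(V)}\le\frac{kp}{k-1+r_*},$$
with equality at $V=\mathbb R^p$. □

### C.2 Proof of Proposition 6.2

Call $S$ *independent* if the rows of $A_S$ are linearly independent. Edmonds' theorem [8] states that the convex hull of the indicators of independent sets is
$$\Big\{y\ge0:\ \sum_{i\in S}y_i\le\operatorname{rank}A_S\text{ for all }S\Big\}.$$
So there is a random independent set $S$ that contains each index with probability $1/\gamma$. Given $V$, choose a set $I$ of coordinates such that $V$ projects isomorphically onto $\mathbb R^I$. Then $\mathbb E|S\cap I|=\dim V/\gamma$.

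For each independent $T$, some point $x_T$ lies on exactly the hyperplanes indexed by $T$. Otherwise another hyperplane would contain their whole intersection. Its normal would then lie in the span of theirs, contrary to the assumption.

**ReLU and LeakyReLU.** Near $x_S$ there are two pieces, labeled $+$ and $-$, on which the neurons in $S$ are all active and all inactive respectively, while the other neurons keep their states. The two Jacobians differ by a nonzero multiple of $\operatorname{diag}(1_S)A$. Hence $r_+(V)+r_-(V)\ge|S\cap I|$. Let $w$ choose $S$ and then one of these two pieces uniformly. Then $r_w(V)\ge\dim V/(2\gamma)$ for all $V$.

**Tanh.** Let $T\subseteq I$ be independent. For $i\in T$, choose $v_i\in V$ whose restriction to $T$ is the $i$-th unit vector. Choose $u_l\in\mathbb R^d$ with $a_iu_l=\delta_{il}$ for $i,l\in T$. Consider the complex point
$$x=x_T+(\mathrm i\pi/2+\tau)\sum_{l\in T}u_l,\qquad\tau\to0 .$$
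The poles of $\tanh$ are purely imaginary, so the neurons outside $T$ stay away from them. Therefore
$$\big(v_iD\phi(x)u_l\big)_{i,l\in T}=\tanh'(\mathrm i\pi/2+\tau)\,\mathrm{Id}+O(1),$$
which is invertible for small $\tau\ne0$. Its determinant is a nonzero meromorphic function of $x\in\mathbb C^d$, so it does not vanish identically on $\mathbb R^d$. Thus $r(V)\ge|T|$. Taking $T=S\cap I$ and averaging gives $r(V)\ge\dim V/\gamma$.

In both cases these inequalities also show that the features are linearly independent. They give $\alpha\le2\gamma$ and $\alpha\le\gamma$ respectively, and Theorem 4.1 gives the upper bounds.

For the lower bound, the coordinate subspace $V=\mathbb R^S$ has $r_i(V)\le1+\operatorname{rank}A_S$ on every piece. Hence $M_k\ge\rho_k\ge k|S|/(k+\operatorname{rank}A_S)$ for every nonempty $S$. □
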